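# Conformally flat adapted metrics and the data-rate limit in the remote state estimation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restoration entropy of a dynamical system is the channel capacity above which a remote observer can keep its error proportional to the initial one. It is an infimum over all Riemannian metrics, whereas Leonov's method and the subgradient algorithm of Kawan, Hafstein and Giesl use only metrics conformal to a constant one. We study this restriction for discrete-time $C^1$ systems with invertible Jacobians, in any dimension. Suppose that the map is injective with a Lebesgue null set of periodic points, or that it has no absolutely continuous invariant probability measure. We prove that conformal metrics then approximate the restoration entropy arbitrarily well after a polynomial change of coordinates uniformly close to the identity. Under neither assumption, we show that Leonov's dimension criterion is necessary as well as sufficient, up to such a change. The main tool is a geometric theorem: along any compact set of Lebesgue measure zero, every continuous Riemannian metric is a uniform limit of conformally flat ones.

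## 1. Introduction

When the state of a system is reported over a digital channel, the channel has to carry information at least as fast as the dynamics magnifies uncertainty. If the estimation error must stay within a fixed multiple of the initial error, the critical capacity is the *restoration entropy* of Matveev and Pogromsky [MP]. Both its estimation and the design of observers rest on finding a Riemannian metric adapted to the system.

Throughout the paper, we consider

$$x(t+1)=\phi(x(t)),\qquad x(0)\in K,$$

where $\phi:\mathbb R^n\to\mathbb R^n$ is of class $C^1$, the set $K$ is nonempty, compact and forward-invariant, and $\mathrm D\phi(x)$ is invertible for all $x\in K$.

Let $\alpha_1(A)\ge\dots\ge\alpha_n(A)$ be the singular values of a matrix $A$. For $d=k+s\in[0,n]$ with $k$ an integer and $0\le s<1$, put $\omega_d=\alpha_1\cdots\alpha_k\alpha_{k+1}^s$ and

$$\Lambda_d:=\lim_{t\to\infty}\frac1t\max_{x\in K}\ln\omega_d(\mathrm D\phi^t(x)).$$

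If $K$ is the closure of its interior, then by [MP, Thm. 11]

$$h_{\rm res}(\phi,K)=\frac1{\ln 2}\max_{k=0,\dots,n}\Lambda_k. \tag{1.1}$$

A *metric* on $K$ is a continuous map $P$ from $K$ into the space $\mathcal S_n^+$ of positive definite symmetric matrices. We write $\alpha_i^P(x)$ and $\omega_d^P(x)$ for the values of $\alpha_i$ and $\omega_d$ at

$$P(\phi(x))^{1/2}\,\mathrm D\phi(x)\,P(x)^{-1/2}.$$

Since $\omega_d$ is submultiplicative, every metric gives the one-step bound

$$\Lambda_d\le\max_{x\in K}\ln\omega_d^P(x). \tag{1.2}$$

The infimum of these bounds over all metrics is $\Lambda_d$, see [Boc, KMP].

In practice, one often searches among the *conformal* metrics $e^{r(x)}p$ with a constant matrix $p$. This is Leonov's method [LB, Kuz]. Kawan, Hafstein and Giesl [KHG] turned it into a geodesically convex optimization problem by taking $r$ to be a polynomial. The first open question in their paper asks when conformal metrics suffice, and they suggest that the low dimension of their examples may play a role.

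In given coordinates, conformal metrics can fail for elementary reasons (Subsection 6.1). But restoration entropy does not depend on coordinates, and coder and decoder are free to choose them. We show that this freedom removes the failure, in every dimension, under either of the following assumptions:

- **(A)** $\phi$ is injective on $K$, and its periodic points in $K$ form a Lebesgue null set.
- **(B)** No $\phi$-invariant probability measure on $K$ is absolutely continuous.

Assumption (B) covers all volume-contracting systems. Assumption (A) covers every real-analytic diffeomorphism of $\mathbb R^n$ of infinite order, including the volume-preserving ones. We denote the pullback of a metric by $\Psi^*P(x):=\mathrm D\Psi(x)^\top P(\Psi(x))\,\mathrm D\Psi(x)$.

**Theorem 1.1.** *Assume (A) or (B). Let $\varepsilon>0$, and let $\mathbb B$ be a closed ball containing $K$ in its interior. Then there are a polynomial map $\Psi:\mathbb R^n\to\mathbb R^n$, which embeds $\mathbb B$ and satisfies $|\Psi-\mathrm{id}|\le\varepsilon$ on $\mathbb B$, and a polynomial $r$, such that the metric $P=\Psi^*(e^rI)$ satisfies*

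$$\ln\omega_d^P(x)\le\Lambda_d+\varepsilon\qquad\text{for all }x\in K,\ d\in[0,n].$$

In the coordinates $y=\Psi(x)$, this metric is simply $e^{r(y)}I$. In the next two statements, $\Psi$ ranges over the polynomial maps that embed $\mathbb B$.

**Corollary 1.2.** *Assume (A) or (B), and let $K$ be the closure of its interior. Then, with $r$ ranging over all polynomials,*

$$h_{\rm res}(\phi,K)=\inf_{\Psi,\,r}\ \max_{x\in K}\ \sum_{i=1}^n\max\bigl\{0,\log_2\alpha_i^{\Psi^*(e^rI)}(x)\bigr\}.$$

The Lyapunov dimension is the infimum of all $d$ with $\Lambda_d<0$, or $n$ if there is no such $d$. For this quantity we obtain a converse to Leonov's criterion that assumes neither (A) nor (B).

**Corollary 1.3.** *Let $d\in(0,n]$. Then $\Lambda_d<0$ if and only if there are $\Psi$ and a polynomial $V$ such that $\tilde\phi=\Psi\circ\phi\circ\Psi^{-1}$ satisfies*

$$\ln\omega_d(\mathrm D\tilde\phi(y))+V(\tilde\phi(y))-V(y)<0\qquad\text{for all }y\in\Psi(K).$$

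For $n=2$, the existence of good smooth coordinates, not necessarily close to the identity, follows from the existence of isothermal coordinates. For $n\ge3$, the equation $e^\rho\Psi^*I=P$ is overdetermined and usually has no solution. Solving it outside a set of small volume does not help, because an invariant measure may live on the exceptional set. Our main tool solves it approximately for a whole compact family of singular measures at once. We use the distance

$$\operatorname{dist}(p,g):=\min\{t\ge0:\ e^{-t}p\le g\le e^tp\},\qquad p,g\in\mathcal S_n^+.$$

**Theorem 1.4.** *For all $H,\eta>0$ there is $L=L(n,H,\eta)$ with the following property. Let $Y\subset\mathbb R^n$ be compact, and let $\mathcal N$ be a weak\*-compact convex set of probability measures on $Y$, each singular with respect to Lebesgue measure. Let $P$ be a metric on $Y$ with $\operatorname{dist}(P,I)\le H$, and let $\varepsilon>0$.*

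*Then there are a compactly supported $C^\infty$ diffeomorphism $\Psi$ of $\mathbb R^n$ and $\rho\in C_c^\infty(\mathbb R^n)$ such that $|\Psi-\mathrm{id}|\le\varepsilon$, the functions $\|\mathrm D\Psi\|$, $\|(\mathrm D\Psi)^{-1}\|$ and $|\rho|$ are bounded by $L$, and*

$$\nu\bigl\{x\in Y:\ \operatorname{dist}\bigl(P(x),e^{\rho(x)}\Psi^*I(x)\bigr)>\eta\bigr\}\le\varepsilon\qquad\text{for all }\nu\in\mathcal N.$$

If $Y$ has Lebesgue measure zero, we can take $\varepsilon<1$ and let $\mathcal N$ consist of all probability measures on $Y$. The exceptional set is then empty, so the approximation is uniform on $Y$. For $n\ge2$, the singularity assumption is necessary (Subsection 6.4).

Section 2 collects the results we need from the literature. Section 3 proves Theorem 1.4. Section 4 shows that under (A) all invariant measures can be made singular by a limit of conjugacies that hardly affect the Jacobian on average. Section 5 combines the two constructions. Examples and open problems follow in Sections 6 and 7.

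### 1.1. Relations to other work

The exactness of (1.2) over all Riemannian metrics is due to Bochi [Boc], following Bochi and Navas [BN]. It was applied to restoration entropy in [KMP]. Anikushin [Ani] obtained a version in Hilbert spaces with metrics on exterior powers, and Anikushin and Romanov [AR] optimize numerically over non-conformal families. These exactness results do not give conformally flat metrics. Changes of coordinates are a standard part of Leonov's method [Kuz], but we know of no earlier general converse for it.

Theorem 1.4 is proved by convex integration in the tradition of Nash [Nas] and Kuiper [Kui]; the second harmonic in Lemma 3.3 is Kuiper's device. The proof has two further sources:

- The structure theorem of De Philippis and Rindler [DR]. De Masi and Marchese [DM] have solved the scalar divergence and Jacobian equations on a singular measure. For a single measure, Lemma 3.2 is a variant of their divergence result.
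- Iwaniec's discovery [Iwa] that the linear dilatation is not rank-one convex for $n\ge3$. Case (c) of Lemma 3.1 is an analogue for a different function.

The new observation is that one of these two mechanisms, or a rescaling, is always available. Distance functions can be approximated by conformally flat ones on all of $\mathbb R^n$ [CG], but that kind of convergence does not control singular values.

Compressing volume along Rokhlin towers is an idea of Avila and Bochi [AB], who showed in this way that (B) is $C^1$-generic. They perturb the map. In Section 4 we have to stay in its conjugacy class.

## 2. Preliminaries

### 2.1. Notation and definitions

For matrices, $\|\cdot\|$ is the operator norm, $\langle T,Z\rangle=\operatorname{tr}(T^\top Z)$, and $|\cdot|$ is the norm of this inner product. Lebesgue measure is denoted by $\operatorname{vol}$, and the words *null*, *singular* and *absolutely continuous* refer to it. Note that

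$$\|g^{1/2}p^{-1/2}\|\le e^{\operatorname{dist}(p,g)/2}. \tag{2.1}$$

Let $\mathcal M$ be the weak\*-compact convex set of invariant probability measures on $K$. Let $\mu_s$ be the singular part of $\mu\in\mathcal M$. Since $\phi$ maps null sets to null sets, $\phi_*\mu_s$ is singular. It is bounded by $\mu$ and has the same mass as $\mu_s$, so it equals $\mu_s$. Thus both parts of the Lebesgue decomposition of $\mu$ are invariant. In particular, (B) implies that every $\mu\in\mathcal M$ is singular.

### 2.2. Three known theorems

**(F1)** [Fan] Let $\mathcal X$ be convex and $\mathcal Y$ compact and convex. If $F:\mathcal X\times\mathcal Y\to\mathbb R$ is convex in the first variable, and affine and continuous in the second, then $\inf_{\mathcal X}\max_{\mathcal Y}F=\max_{\mathcal Y}\inf_{\mathcal X}F$.

**(F2)** [DR, Cor. 1.13] Let $\Sigma$ be a finite $\mathbb R^{n\times n}$-valued measure on $\mathbb R^n$ whose divergence is a finite measure. Then the matrix $\mathrm d\Sigma/\mathrm d|\Sigma|$ is non-invertible almost everywhere with respect to the singular part of $|\Sigma|$.

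**(F3)** (Rokhlin's lemma.) Let an invertible transformation of a standard probability space preserve the measure, with periodic points of measure zero. For every $N$ there is a set whose first $N$ iterates are disjoint and have total measure as close to one as desired.

### 2.3. Adapted metrics and conformal factors

The *excess* of a metric $P$ is the continuous function

$$\mathcal E_P(x):=\max_{1\le d\le n}\frac{\ln\omega_d^P(x)-\Lambda_d}{d}.$$

Since $\omega_d=\omega_1^d$ for $d\le1$, we have $\ln\omega_d^P\le\Lambda_d+d\,\mathcal E_P$ for all $d\in[0,n]$.

The following lemma and its midpoint argument are due to Bochi [Boc, Sec. 4].

**Lemma 2.1.** *For every $\eta>0$ there is a metric $P$ with $\mathcal E_P\le\eta$ on $K$.*

*Proof.* Put $\Omega_d(p,g):=\ln\omega_d(g^{1/2}p^{-1/2})$, so that $\ln\omega_d^P=\Omega_d(P,\phi^*P)$. The geometric mean $p\#q=p^{1/2}(p^{-1/2}qp^{-1/2})^{1/2}p^{1/2}$ is symmetric and commutes with congruences. The matrix inequality proved in [KHG, Lem. 3.2] gives

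$$\Omega_d(p\#q,\,p'\#q')\le\tfrac12\Omega_d(p,p')+\tfrac12\Omega_d(q,q').$$

For an iterate $\psi$ of $\phi$ and a metric $P$, let $P_i=(\psi^i)^*P$ and $Q=P_1\#P_0$. Then $\psi^*Q=P_1\#P_2$, and therefore

$$\Omega_d(Q,\psi^*Q)\le\tfrac12\Omega_d(P,(\psi^2)^*P).$$

Let $t$ be a power of two. Starting from $I$, apply this construction with $\psi=\phi^{t/2},\phi^{t/4},\dots,\phi$. The resulting metric $P$ satisfies $\ln\omega_d^P(x)\le t^{-1}\ln\omega_d(\mathrm D\phi^t(x))$.

The functions $d\mapsto t^{-1}\max_K\ln\omega_d(\mathrm D\phi^t)$ have a common Lipschitz constant, so they converge to $\Lambda_d$ uniformly in $d$. It remains to take $t$ large. ∎

A conformal factor turns bounds on averages into pointwise bounds, by a standard argument.

**Lemma 2.2.** *If a metric $G$ satisfies $\int\mathcal E_G\,\mathrm d\mu<\eta$ for all $\mu\in\mathcal M$, then $\mathcal E_{e^rG}<\eta$ on $K$ for some continuous $r$.*

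*Proof.* Let $S_t=\sum_{i=0}^{t-1}\mathcal E_G\circ\phi^i$. For some $N$ we have $S_N<N\eta$ on $K$; otherwise a weak\* limit of empirical measures would contradict the assumption. With $r=\frac2N\sum_{t=1}^NS_t$,

$$\mathcal E_{e^rG}=\mathcal E_G+\tfrac12(r\circ\phi-r)=\tfrac1N S_N\circ\phi<\eta.\qquad∎$$

## 3. The central flattening property

This section involves no dynamics. We measure the discrepancy between $p,g\in\mathcal S_n^+$ by the smooth function

$$\Phi(p,g):=\operatorname{tr}\bigl[(p^{-1}g+g^{-1}p-2I)^2\bigr]=\sum_{i=1}^nk(s_i),\qquad k(s):=(s-s^{-1})^4,$$

where $s_1^2,\dots,s_n^2$ are the eigenvalues of $p^{-1}g$ and $s_i>0$. The exponent four matters: we will use that both $k'$ and $k''$ vanish at $\pm1$.

### 3.1. Directions of descent

For $z=(p,g)$ and small $Z\in\mathbb R^{n\times n}$, put

$$f_z(Z):=\Phi\bigl(p,(I+Z)^\top g(I+Z)\bigr),\qquad T_z:=\nabla f_z(0).$$

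**Lemma 3.1.** *If $z=(p,g)$ with $g\ne p$, then at least one of the following holds:*

*(a) $\operatorname{tr}T_z\neq0$.*

*(b) $T_z$ is invertible.*

*(c) There are $v,\xi\in\mathbb R^n$ with $T_z\xi\ne0$, $\langle T_z\xi,v\rangle=0$ and $\mathrm D^2f_z(0)[v\xi^\top,v\xi^\top]<0$.*

*Proof.* Replacing $(p,g)$ by $(A^\top pA,A^\top gA)$ replaces $f_z(Z)$ by $f_z(AZA^{-1})$ and preserves each alternative. We may therefore assume $p=I$ and $g=\operatorname{Diag}(s_1^2,\dots,s_n^2)$. Then

$$T_z=\operatorname{Diag}(\tau_1,\dots,\tau_n),\qquad\tau_i=s_ik'(s_i).$$

The number $\tau_i$ has the sign of $s_i-1$, so $T_z\neq0$.

Suppose that (a) and (b) fail. Then $\sum_i\tau_i=0$ and, after reordering, $s_n=1$. For a parameter $t>0$, define

$$J=\operatorname{Diag}(s_1,\dots,s_{n-1},-1),\qquad\xi=\bigl(\sqrt{ts_1},\dots,\sqrt{ts_{n-1}},1\bigr)^\top,\qquad v=J^{-1}\xi.$$

Then $T_z\xi\ne0$ and $\langle T_z\xi,v\rangle=t\sum_{i<n}\tau_i=0$.

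We have $J^2=g$, and $J(I+\theta v\xi^\top)=J+\theta\xi\xi^\top$ is symmetric. As $k$ is even,

$$f_z(\theta v\xi^\top)=\operatorname{tr}k(J+\theta\xi\xi^\top).$$

The second derivative at $\theta=0$ equals $\sum_{i,j}k'[J_{ii},J_{jj}]\,\xi_i^2\xi_j^2$, where $k'[a,b]=(k'(a)-k'(b))/(a-b)$ and $k'[a,a]=k''(a)$. (This standard formula can be checked on each monomial of the Laurent polynomial $k$.) Since $k'(-1)=k''(-1)=0$, its value is

$$2t\sum_{i<n}\frac{\tau_i}{s_i+1}+O(t^2)=-t\sum_{i<n}\frac{\tau_i(s_i-1)}{s_i+1}+O(t^2).$$

Here we subtracted $t\sum_{i<n}\tau_i=0$. The last sum is positive, so (c) holds for small $t$. ∎

### 3.2. Realization by small displacements

Let $Y$ and $\mathcal N$ be as in Theorem 1.4. We call a Borel set *$\delta$-negligible* if it has measure at most $\delta$ for every $\nu\in\mathcal N$. The next lemma is the only place where singularity is used.

**Lemma 3.2.** *Let $T$ be invertible with smallest singular value $s$, and let $\delta>0$. There is $u\in C_c^\infty(\mathbb R^n,\mathbb R^n)$ with $|u|\le\delta$ and $|\mathrm Du|\le1$ such that $\langle T,\mathrm Du\rangle\le-s/2$ outside a $\delta$-negligible set.*

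*Proof.* Let $\mathcal U$ be the convex symmetric set of all $u\in C_c^\infty$ with $|u|\le\delta$ and $|\mathrm Du|\le1$. We first claim that every finite singular measure $\nu\geq0$ on $Y$ satisfies

$$N:=\sup_{u\in\mathcal U}\int\langle T,\mathrm Du\rangle\,\mathrm d\nu\ \ge\ s\,\nu(Y). \tag{3.1}$$

Regard the integral as a functional of the pair $(u,\mathrm Du)$, with the norm $\max\{\sup|u|/\delta,\ \sup|\mathrm Du|\}$. The Hahn–Banach and Riesz theorems give a vector measure $\beta$ and a matrix measure $R$ with

$$\int\langle T,\mathrm Du\rangle\,\mathrm d\nu=\int\langle u,\mathrm d\beta\rangle+\int\langle\mathrm Du,\mathrm dR\rangle,\qquad\delta|\beta|(\mathbb R^n)+|R|(\mathbb R^n)=N.$$

Thus $\operatorname{div}(T\nu-R)=-\beta$. Write $R=F\nu+R'$ with $R'\perp\nu$. Since $\nu$ is singular, (F2) shows that $T-F(x)$ is non-invertible for $\nu$-almost every $x$. Hence $|F|\ge s$ almost everywhere, and (3.1) follows.

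Now fix $\nu\in\mathcal N$, and let $h$ range over the weak\*-compact set $\{h\in L^\infty(\nu):0\le h\le1\}$. By (F1), and by (3.1) for the measures $h\nu$,

$$\inf_{u\in\mathcal U}\int\bigl(\langle T,\mathrm Du\rangle+s\bigr)_+\mathrm d\nu=\max_h\inf_{u\in\mathcal U}\int\bigl(\langle T,\mathrm Du\rangle+s\bigr)h\,\mathrm d\nu=0.$$

Applying (F1) again, now on $\mathcal U\times\mathcal N$, gives a single $u$ for which the first integral is at most $s\delta/2$ for all $\nu\in\mathcal N$. Markov's inequality completes the proof. ∎

**Lemma 3.3.** *Every $z_0=(p_0,g_0)$ with $g_0\ne p_0$ has a neighborhood $U$ and constants $c>0$, $a_0\in(0,\frac12]$, depending only on $z_0$, with the following property.*

*Let $\chi:\mathcal S_n^+\times\mathcal S_n^+\to[0,1]$ be continuous and supported in $U$. Let $0<a\le a_0$ and $\delta>0$, and let $P,G$ be metrics on $Y$. Then there are smooth compactly supported $u$ and $\rho$, with $|u|\le\delta$, $|\mathrm Du|\le a$ and $|\rho|\le a$, such that on $Y$, outside a $\delta$-negligible set,*

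$$\Phi\bigl(P,\,e^\rho(I+\mathrm Du)^\top G(I+\mathrm Du)\bigr)\le\Phi(P,G)-ca^2\chi(P,G)^2+\delta. \tag{3.2}$$

*Proof.* Write $z=z(x)=(P(x),G(x))$ and $b(x)=a\chi(z(x))/2$. We take $U$ relatively compact, so that the Taylor expansions below are uniform on $U$. Where $z(x)\notin U$, we have $b(x)=0$.

By uniform continuity, it suffices to make $(\mathrm Du,\rho)$ sufficiently close on $Y$ to a pair $(Z,\rho_0)$ that satisfies (3.2) without the term $\delta$. We distinguish the cases of Lemma 3.1 at $z_0$.

*Case (a).* The derivative of $\Phi(p,e^\rho g)$ at $\rho=0$ is $\frac12\operatorname{tr}T_z$. If $U$ and $a_0$ are small, one of the choices $\rho_0=\pm b$ lowers $\Phi$ by at least a fixed multiple of $b\geq b^2$. Take $u=0$ and a smooth approximation $\rho$ of $\rho_0$.

*Case (b).* Let $s$ be the smallest singular value of $T_{z_0}$, and choose $U$ so that $|T_z-T_{z_0}|\le s/4$ on $U$. Approximate $b$ on $Y$ by $\tilde b\in C_c^\infty$ with $|\tilde b|\le a/2$.

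Then take $u_0$ from Lemma 3.2 for $T_{z_0}$, with a tolerance at most $\delta$ that makes $|u_0||\nabla\tilde b|$ as small as needed. Put $u=\tilde bu_0$ and $\rho=0$. Now $|\mathrm Du|\le a$, and $\mathrm Du$ is close on $Y$ to $Z=b\,\mathrm Du_0$. Outside the exceptional set of Lemma 3.2,

$$f_z(Z)-f_z(0)\le-sb/4+O(b^2).$$

This suffices if $a_0$ is small.

*Case (c).* Normalize $|v|=|\xi|=1$. For $z$ near $z_0$, let $v_z$ be the orthogonal projection of $v$ onto $(T_z\xi)^\perp$, and put

$$q_z=\mathrm D^2f_z(0)[v_z\xi^\top,v_z\xi^\top],\qquad w_z=-\frac{q_z\,T_z\xi}{4|T_z\xi|^2}.$$

On a small $U$ these functions are continuous and bounded, and $q_z\le q_{z_0}/2<0$. For every $\theta$, the matrix $Z=(b\cos\theta\;v_z+b^2\cos2\theta\;w_z)\,\xi^\top$ satisfies

$$f_z(Z)-f_z(0)=-\tfrac14q_zb^2\cos2\theta+\tfrac12q_zb^2\cos^2\theta+O(b^3)=\tfrac14q_zb^2+O(b^3).$$

For small $a_0$, this gives the required decrease, and also $b^2|w_z|\le a/4$. Approximate $bv_z$ and $b^2w_z$ on $Y$ by $V,W\in C_c^\infty$ with $|V|\le a/2$ and $|W|\le a/4$. Put $\rho=0$ and

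$$u(x)=\lambda^{-1}\bigl(V(x)\sin\theta+\tfrac12W(x)\sin2\theta\bigr),\qquad\theta=\lambda\langle\xi,x\rangle.$$

Then $\mathrm Du=(V\cos\theta+W\cos2\theta)\xi^\top+O(1/\lambda)$, so any large $\lambda$ will do. ∎

### 3.3. Proof of Theorem 1.4

*Constants.* The set $\mathcal P=\{p:\operatorname{dist}(p,I)\le H\}$ is compact. Choose $\gamma>0$ so that $\Phi(p,g)\le2\gamma$ implies $\operatorname{dist}(p,g)\le\eta$. Choose $M\ge2\gamma$ with $\Phi(p,I)\le M$ on $\mathcal P$. The set

$$\mathcal A=\{(p,g):\ p\in\mathcal P,\ \gamma\le\Phi(p,g)\le M\}$$

is compact. Hence there are functions $\chi_1,\dots,\chi_N$ as in Lemma 3.3, with common constants $c$ and $a_0$, such that the interiors of the sets $\{\chi_i=1\}$ cover $\mathcal A$.

By the Lebesgue number lemma, we can fix $a\le a_0$ with $ca^2\le\gamma$ such that every $(p,g)\in\mathcal A$ has an index $i$ with

$$\chi_i(p,g')=1\qquad\text{whenever }\operatorname{dist}(g,g')\le6Na. \tag{3.3}$$

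Let $J=\lceil2M/(ca^2)\rceil$. All these choices depend only on $n$, $H$ and $\eta$.

*One step.* We start with $\Psi=\mathrm{id}$ and $\rho=0$. Given the current metric $G=e^\rho\Psi^*I$ and an index $i$, apply Lemma 3.3 with $\chi_i$ to obtain $u$ and $\rho'$. Since $|\mathrm Du|\le\frac12$, the map $\mathrm{id}+u$ is a diffeomorphism. Replace $(\Psi,\rho)$ by $(\Psi\circ(\mathrm{id}+u),\rho+\rho')$.

The new metric $G'$ differs from the one in (3.2) only in that $\Psi^*I$ is evaluated at $x+u(x)$ instead of $x$. We choose $\delta\le\varepsilon/(NJ)$ small enough, depending on the current $\Psi$ and $\rho$. Then $\operatorname{dist}(G,G')\le6a$ on $Y$, and outside a $\delta$-negligible set

$$\Phi(P,G')\le\Phi(P,G)-ca^2\chi_i(P,G)^2+\frac{ca^2}{2N}.$$

*Iteration.* A round consists of the steps $i=1,\dots,N$, and we perform $J$ rounds. The union of all exceptional sets is $\varepsilon$-negligible. Consider a point of $Y$ outside this union.

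In one round, $\Phi$ increases at this point by at most $ca^2/2\le\gamma$. If $(P,G)\in\mathcal A$ at the start of the round, then by (3.3) one of the steps has $\chi_i=1$, so $\Phi$ decreases by at least $ca^2/2$. By induction, $\Phi\le M$ at the start of each round, and

$$\Phi_{\rm new}\le\max\{\Phi_{\rm old}-ca^2/2,\ 2\gamma\}.$$

After $J$ rounds we have $\Phi\le2\gamma$, as required. Finally, $|\Psi-\mathrm{id}|\le\varepsilon$, and the remaining bounds hold with $L=2^{NJ}$. ∎

## 4. Reduction to singular measures

Under (A) there may be absolutely continuous invariant measures, and no smooth conjugacy can remove them. We remove them in a limit of conjugacies whose effect on the Jacobian is small on average.

For a $C^1$ diffeomorphism $\sigma$ of $\mathbb R^n$, define the matrix $X_\sigma(x)$, $x\in K$, by

$$\mathrm D\sigma(\phi(x))\,\mathrm D\phi(x)\,\mathrm D\sigma(x)^{-1}=X_\sigma(x)\,\mathrm D\phi(x). \tag{4.1}$$

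The *defect* of $\sigma$ is

$$\Delta(\sigma;\phi):=\max_{\mu\in\mathcal M}\int\ln\bigl(1+\|X_\sigma-I\|\bigr)\,\mathrm d\mu.$$

The system $\sigma\phi\sigma^{-1}$ on $\sigma(K)$ satisfies (A) whenever $\phi$ does. Since $1+\|X-I\|$ is submultiplicative in $X$, the chain rule gives

$$\Delta(\sigma'\circ\sigma;\phi)\le\Delta(\sigma';\sigma\phi\sigma^{-1})+\Delta(\sigma;\phi). \tag{4.2}$$

**Lemma 4.1.** *Assume (A) and let $0<\delta<1$. There are a $C^1$ diffeomorphism $\sigma$ of $\mathbb R^n$, with $|\sigma-\mathrm{id}|\le\delta$ and $\Delta(\sigma;\phi)\le\delta$, and a function $h\in C_c(\mathbb R^n,[0,1])$, such that*

$$\int h\,\mathrm dx\le3\delta\qquad\text{and}\qquad\int h\circ\sigma\,\mathrm d\mu\ge1-3\delta\quad\text{for all }\mu\in\mathcal M.$$

*Proof.* In place of $h$, it suffices to establish the following:

$$\text{for each }\mu\in\mathcal M\text{ there is a Borel set }E\text{ with }\mu(E)\ge1-\delta\text{ and }\operatorname{vol}\sigma(E)\le\delta. \tag{4.3}$$

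Indeed, by regularity of measures, (4.3) implies that for each $\mu$ the infimum over $h$ of $\int h\,\mathrm dx+\int(1-h\circ\sigma)\,\mathrm d\mu$ is at most $2\delta$. Then (F1) provides one $h$ for all $\mu$.

If (B) holds, take $\sigma=\mathrm{id}$. Otherwise, choose a sequence of absolutely continuous $m_k\in\mathcal M$ such that the union $C$ of the sets where their densities are positive has maximal volume. Put $m=\sum_{k\geq1}2^{-k}m_k$. Every absolutely continuous invariant measure is carried by $C$, and $\operatorname{vol}|_C\ll m$.

*Step 1: Constants.* Let $\kappa=\min\{\frac12,\delta/(4\operatorname{vol}K)\}$. Choose a smooth $1$-periodic function $\gamma$ with $1+\gamma'\ge\kappa$, with equality outside an arc $\mathcal J\subset\mathbb R/\mathbb Z$ of length $\delta/2$. Put

$$\Gamma=\max\{1/\kappa,\ \max(1+\gamma')\},\qquad Q=\max_K\|\mathrm D\phi\|\,\|(\mathrm D\phi)^{-1}\|.$$

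Choose $\beta>0$ such that $m(S)\le\beta$ implies $\operatorname{vol}(S\cap C)\le\delta/(4\Gamma)$. Then choose integers $M$ and $\ell\ge2$ with

$$\frac1{\delta^2M}\le\frac\beta2,\qquad\frac2\ell\ln(2+16\Gamma^2Q)\le\frac\delta2.$$

*Step 2: A tower.* The map $\phi$ is a diffeomorphism from an open neighborhood $U$ of $K$ onto its image. It is a homeomorphism of $\bigcap_t\phi^t(K)$, which carries $m$. By (A) and (F3), there is a compact set $B\subset K$ such that the sets $\phi^i(B)$, $0\le i<M\ell$, are disjoint and

$$M\ell\,m(B)>1-\beta/2. \tag{4.4}$$

A unit right singular vector $v$ of an invertible matrix $A$ satisfies $|Av|\,|A^{-\top}v|=1$. For nearby matrices, this product is at most $2$. We apply this to the matrices $\mathrm D\phi^{\ell-1}(\phi^{j\ell}(x))$, for $x\in B$ and $0\le j<M$.

Partition $B$ into finitely many small pieces, shrink these to compact sets while preserving (4.4), and let $W$ be a union of small disjoint open neighborhoods of the pieces. In this way we obtain:

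- The *levels* $W_i=\phi^i(W)$, $0\le i<M\ell$, are disjoint open subsets of $U$.
- On each $W_{j\ell}$, $0\le j<M$, there is a locally constant unit vector field $v_j$ with

$$|\mathrm D\phi^{\ell-1}(y)v_j|\;|\mathrm D\phi^{\ell-1}(y)^{-\top}v_j|\le2. \tag{4.5}$$

We call the sets $W_{j\ell}$ *first* levels and the sets $W_{j\ell+\ell-1}$ *last* levels. By injectivity, each $\mu\in\mathcal M$ gives all levels the same measure, which is at most $1/(M\ell)$.

*Step 3: The conjugacy.* Choose $\chi_j\in C_c^\infty(W_{j\ell},[0,1])$ equal to $1$ on $\phi^{j\ell}(B)$. For phases $\theta_j\in\mathbb R/\mathbb Z$ and large $\lambda$, put

$$\psi_j(y)=y+\lambda^{-1}\chi_j(y)\,\gamma\bigl(\lambda\langle v_j,y\rangle+\theta_j\bigr)\,v_j.$$

All estimates as $\lambda\to\infty$ will be uniform in the phases. We have

$$\mathrm D\psi_j=I+c_jv_jv_j^\top+O(1/\lambda),\qquad c_j(y)=\chi_j(y)\,\gamma'\bigl(\lambda\langle v_j,y\rangle+\theta_j\bigr),$$

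and $\kappa\le1+c_j\le\Gamma$. For large $\lambda$, the map $\psi_j$ is a proper local diffeomorphism of $\mathbb R^n$, hence a diffeomorphism. Its support is a compact subset of $W_{j\ell}$.

Define $\sigma=\phi^t\circ\psi_j\circ\phi^{-t}$ on $W_{j\ell+t}$ for $0\le t<\ell$, and $\sigma=\mathrm{id}$ elsewhere. This is a $C^1$ diffeomorphism that tends to the identity uniformly as $\lambda\to\infty$. For $y\in W_{j\ell}$ and $A=\mathrm D\phi^t(y)$,

$$\mathrm D\sigma(\phi^t(y))=I+c_j(y)\,\Pi+o(1),\qquad\Pi=(Av_j)(A^{-\top}v_j)^\top.$$

The matrix $\Pi$ is a projection of rank one. Thus $\det(I+c\Pi)=1+c$ and $(I+c\Pi)^{-1}=I-\frac c{1+c}\Pi$. On first levels $\|\Pi\|=1$, and on last levels $\|\Pi\|\le2$ by (4.5). For large $\lambda$ it follows that:

1. $0<\det\mathrm D\sigma\le2\Gamma$ everywhere.
2. $\det\mathrm D\sigma(\phi^t(y))\le2\kappa$ if $y\in\phi^{j\ell}(B)$, $0\le t<\ell$ and $\lambda\langle v_j,y\rangle+\theta_j\notin\mathcal J$.
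3. $\|(\mathrm D\sigma)^{\pm1}\|\le4\Gamma$ on first and last levels.

*Step 4: The defect.* Let $x\in K$. If $x$ lies in a level that is not a last level, then $\sigma\circ\phi=\phi\circ\sigma$ near $x$. Hence

$$X_\sigma(x)=\mathrm D\phi(\sigma(x))\,\mathrm D\phi(x)^{-1}=I+o(1).$$

Otherwise, $x$ lies in a last level or outside all levels. By injectivity, $\phi(x)$ then lies in a first level or outside all levels. If both points are outside, $X_\sigma(x)=I$.

The remaining points form a set of measure at most $2/\ell$ for every $\mu\in\mathcal M$. At these points $\|X_\sigma\|\le16\Gamma^2Q$ by property 3. So $\Delta(\sigma;\phi)\le\delta/2+o(1)$. We fix $\lambda$ so large that $\Delta(\sigma;\phi)\le\delta$ and $|\sigma-\mathrm{id}|\le\delta$ for all phases.

*Step 5: Concentration.* Call $j$ a *gap index* of $x\in B$ if $\lambda\langle v_j,\phi^{j\ell}(x)\rangle+\theta_j\in\mathcal J$. Let $B_0$ be the set of points of $B$ with at most $\delta M$ gap indices.

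If the phases are independent and uniformly distributed, the number of gap indices of a given point is binomial with parameters $M$ and $\delta/2$. By Chebyshev's inequality and Fubini's theorem, we can fix the phases so that $m(B\setminus B_0)\le m(B)/(\delta^2M)$. Together with (4.4), this gives

$$m(S)\le\beta\qquad\text{for}\qquad S:=K\setminus\bigcup_{0\le i<M\ell}\phi^i(B_0).$$

Let $R$ consist of the points $\phi^{j\ell+t}(x)$ with $x\in B_0$, $0\le t<\ell$, and $j$ a gap index of $x$. Every $\mu\in\mathcal M$ satisfies $\mu(R)\le\delta M\ell\,\mu(B)\le\delta$.

Given $\mu$, let $E_0\subset K$ be a null set carrying its singular part, and put

$$E=\bigl(K\setminus(S\cup R)\bigr)\cup(S\cap C)\cup E_0.$$

Since $\mu$ is carried by $C\cup E_0$, we have $\mu(E)\ge1-\delta$. By properties 1 and 2,

$$\operatorname{vol}\sigma(E)\le2\kappa\operatorname{vol}K+2\Gamma\operatorname{vol}(S\cap C)\le\delta.$$

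This proves (4.3). ∎

**Proposition 4.2.** *Assume (A) or (B), and let $0<\varepsilon<1$. There are $C^1$ diffeomorphisms $\Theta_j$ of $\mathbb R^n$, with $|\Theta_j-\mathrm{id}|\le\varepsilon$ and $\Delta(\Theta_j;\phi)\le\varepsilon$, that converge uniformly to a continuous map $\Theta$ for which every measure $\Theta_*\mu$, $\mu\in\mathcal M$, is singular.*

*Proof.* Under (B), take $\Theta_j=\mathrm{id}$. Under (A), let $\Theta_0=\mathrm{id}$ and $\delta_1=\varepsilon/2$. Apply Lemma 4.1 to $\Theta_{j-1}\phi\,\Theta_{j-1}^{-1}$ with tolerance $\delta_j$ to obtain $\sigma_j$ and $h_j$, and put $\Theta_j=\sigma_j\circ\Theta_{j-1}$. Then choose $\delta_{j+1}\le\delta_j/2$ so that $h_j$ varies by at most $\delta_j$ over distances up to $2\delta_{j+1}$.

The bounds on $\Theta_j$ follow from $\sum\delta_j\le\varepsilon$ and (4.2). The limit satisfies $|\Theta-\Theta_j|\le2\delta_{j+1}$. Hence, for every $\mu\in\mathcal M$,

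$$\int h_j\,\mathrm dx\le3\delta_j,\qquad\int h_j\,\mathrm d\Theta_*\mu\ge1-4\delta_j.$$

As $0\le h_j\le1$, the first inequality shows that the integral of $h_j$ against the absolutely continuous part of $\Theta_*\mu$ tends to zero. By the second, the singular part has mass one. ∎

## 5. Construction of the conformal metric

*Proof of Theorem 1.1.* Put $\eta=\varepsilon/(7n)$. By Lemma 2.1, there is a metric $P$ with $\mathcal E_P\le\eta$. Extending its matrix logarithm, we extend $P$ continuously to $\mathbb R^n$ with $\operatorname{dist}(P,I)\le H$ for some $H>0$.

Choose $0<\varepsilon'<\min\{1,\varepsilon/3,\eta e^{-H}\}$ so that $\operatorname{dist}(P(x),P(y))\le\eta$ whenever $x\in K$ and $|x-y|\le\varepsilon'$. Let $\Theta_j\to\Theta$ be given by Proposition 4.2 with tolerance $\varepsilon'$.

*Flattening.* Apply Theorem 1.4 to $P$, with $Y=\Theta(K)$ and $\mathcal N=\Theta_*\mathcal M$. We obtain a metric $G_0=e^\rho\Psi_0^*I$. The continuous function $b=\operatorname{dist}(P,G_0)$ is bounded by $H+L+2\ln L$, and this bound does not depend on the tolerance used in Theorem 1.4. Taking that tolerance small, we get $|\Psi_0-\mathrm{id}|\le\varepsilon/3$ and

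$$\int b\circ\Theta\,\mathrm d\mu\le2\eta\qquad\text{for all }\mu\in\mathcal M.$$

Fix $j$ so large that $|b\circ\Theta_j-b\circ\Theta|\le\eta$ on $K$. Put $\hat G=G_0\circ\Theta_j$ and $\hat b=\operatorname{dist}(P,\hat G)$. The triangle inequality gives

$$\int\hat b\,\mathrm d\mu\le4\eta\qquad\text{for all }\mu\in\mathcal M. \tag{5.1}$$

*The excess.* The metric $G=\Theta_j^*G_0$ is conformal to $\Psi_1^*I$, where $\Psi_1=\Psi_0\circ\Theta_j$. Write $X=X_{\Theta_j}(x)$ and $x'=\phi(x)$. By (4.1), the numbers $\alpha_i^G(x)$ are the singular values of $\hat G(x')^{1/2}X\,\mathrm D\phi(x)\,\hat G(x)^{-1/2}$. This matrix factors as

$$\bigl[\hat G(x')^{\frac12}P(x')^{-\frac12}\bigr]\,\bigl[P(x')^{\frac12}XP(x')^{-\frac12}\bigr]\,\bigl[P(x')^{\frac12}\mathrm D\phi(x)P(x)^{-\frac12}\bigr]\,\bigl[P(x)^{\frac12}\hat G(x)^{-\frac12}\bigr].$$

The outer factors are estimated by (2.1). The second factor has norm at most $1+e^H\|X-I\|\le(1+\|X-I\|)^{e^H}$. The third has singular values $\alpha_i^P(x)$. Therefore

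$$\mathcal E_G\le\mathcal E_P+\tfrac12\hat b+\tfrac12\hat b\circ\phi+e^H\ln\bigl(1+\|X_{\Theta_j}-I\|\bigr).$$

By (5.1) and the bound on the defect, $\int\mathcal E_G\,\mathrm d\mu\le6\eta$ for every $\mu\in\mathcal M$. Lemma 2.2 now gives a continuous function $r_1$ such that $e^{r_1}\Psi_1^*I$ has excess strictly less than $7\eta$ on $K$.

*Polynomial approximation.* This strict inequality persists under uniformly small changes of the metric. Let $\Psi$ be a polynomial map that is sufficiently $C^1$-close to $\Psi_1$ on $\mathbb B$. Then $\Psi$ embeds $\mathbb B$, and $|\Psi-\mathrm{id}|\le\varepsilon$ there. Let $r$ be a polynomial sufficiently close to $r_1\circ\Psi^{-1}$ on $\Psi(K)$. The metric $\Psi^*(e^rI)$ has excess less than $7\eta=\varepsilon/n$, which proves the theorem. ∎

*Proof of Corollary 1.2.* We have $\sum_i\max\{0,\ln\alpha_i^P\}=\max_{k=0,\dots,n}\ln\omega_k^P$. Combine this with (1.1), (1.2) and Theorem 1.1. ∎

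*Proof of Corollary 1.3.* With $P=\Psi^*(e^{2V/d}I)$, the expression in the corollary equals $\ln\omega_d^P(\Psi^{-1}(y))$. Sufficiency thus follows from (1.2).

Conversely, let $\Lambda_d<0$. Since $d^{-1}\ln\omega_d$ is nonincreasing in $d$, we have $\Lambda_n<0$. Hence

$$\operatorname{vol}\phi^t(K)\le\int_K|\det\mathrm D\phi^t|\,\mathrm dx\to0.$$

All invariant measures are carried by the null set $\bigcap_t\phi^t(K)$, so (B) holds. Apply Theorem 1.1 with $\varepsilon<-\Lambda_d$. ∎

## 6. Examples

### 6.1. The change of coordinates is needed

Let $\phi$ be affine near each of two fixed points in the plane, with Jacobians

$$A=\begin{pmatrix}1/2&2\\0&1/2\end{pmatrix}\qquad\text{and}\qquad A^\top.$$

Let $K$ be the union of two small forward-invariant ellipses around these points. Then $h_{\rm res}(\phi,K)=0$.

For a metric $e^{r(x)}p$, the conformal factor cancels at a fixed point. The operator norms of $A$ and $A^\top$ with respect to $p$ have a product at least as large as the spectral radius of $AA^\top$, which exceeds $4$. So in the given coordinates every conformal metric yields a bound above one bit.

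### 6.2. The Hénon map and conservative systems

The Hénon map with standard parameters has $|\det\mathrm D\phi|=0.3$, so (B) holds. On its trapping region, [KHG] obtains the conformal upper bound $1.429$, while the lower bound from a fixed point is $0.944$. The computations in [AR] indicate that the fixed point gives the true value. By Corollary 1.2, conformal metrics in suitable polynomial coordinates come arbitrarily close to the true value, whatever it is.

If $\phi$ is a real-analytic diffeomorphism of $\mathbb R^n$ and no positive iterate is the identity, then each set $\{\phi^t=\mathrm{id}\}$ is a proper analytic subset and hence null. Thus (A) holds for every $K$, even if $\phi$ preserves volume.

### 6.3. The assumption on periodic points

This assumption cannot be dropped from (A) in Theorem 1.1. Let $\phi(x)=Ax$, where $A^2=I$ and $A$ is not orthogonal, and let $K=\{x:|x|^2+|Ax|^2\le1\}$. All $\Lambda_d$ vanish.

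Suppose that the conclusion of the theorem holds. Then $\alpha_1^P\le e^\varepsilon$ on $K$, and $\phi^2=\mathrm{id}$ gives $\alpha_n^P\ge e^{-\varepsilon}$. The maps $\Psi\phi\Psi^{-1}$ therefore have linear dilatation at most $e^{2\varepsilon}$ on $\Psi(K)$. As $\varepsilon\to0$, they converge to $\phi$ locally uniformly in the interior of $K$. By the convergence theorem for quasiconformal maps [IM], $\phi$ is conformal. So $A$ is orthogonal, a contradiction.

### 6.4. Singularity is necessary in Theorem 1.4

Let $n\ge2$, and let $\nu$ have a nonzero absolutely continuous part $h\,\mathrm dx$. Let $P\equiv p$, where $p$ is not a multiple of $I$. Suppose that the conclusion of Theorem 1.4 holds for $\mathcal N=\{\nu\}$.

Letting $\varepsilon\to0$, we obtain uniformly Lipschitz maps $\Psi_j\to\mathrm{id}$ such that $B_j=\mathrm D\Psi_j\,p^{-1/2}$ satisfies

$$\int\|B_j\|^nh\,\mathrm dx\le e^{n\eta}\int(\det B_j)\,h\,\mathrm dx+o(1).$$

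Under weak\* convergence of gradients, the left side is lower semicontinuous and the determinant is continuous [IM]. Hence $\|p^{-1/2}\|^n\le e^{n\eta}\det p^{-1/2}$, which is false for small $\eta$. The flattening property therefore characterizes singular measures.

## 7. Conclusions and future work

For discrete-time systems satisfying (A) or (B), conformal metrics approximate the restoration entropy once the coordinates may be chosen, and the dimension of the state space plays no role. For fixed $\Psi$, the optimization over $r$ and a constant matrix is exactly the convex problem of [KHG] for the conjugated map. The following questions remain open:

- We have no bound on the degrees of $\Psi$ and $r$, and we do not claim that the optimization over $\Psi$ is convex. It would be useful to know how much low-degree coordinates already gain for the Hénon map.
- Theorem 1.1 applies to a time-$\tau$ map of a flow whenever that map satisfies (A) or (B). It does not give the infinitesimal criterion for differential equations, which involves the orbital derivative of the metric. Section 3 provides no control of that derivative.
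- Non-injective maps with absolutely continuous invariant measures are not covered, since Step 4 of Lemma 4.1 needs unique preimages.
- Subsection 6.3 concerns coordinates close to the identity. We do not know whether Corollary 1.2 holds for all injective maps.
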